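# On the Topology and Gain of Unavoidable Absorption Sets in High-Rate Regular LDPC Codes Without 4-Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that code design can postpone an absorption set topology but cannot remove its approximate covers. We consider regular LDPC codes without 4-cycles that have fixed variable degree $d\ge6$ and $m$ checks of sufficiently large degree $\rho$. Fix a graph $F$ with degrees in $(d/2,d]$ and a number $k$ above its maximum average degree. Every such code contains an absorption set of at most $m\rho^{-2/(k-2)}$ nodes which agrees with a cover of $F$ outside an arbitrarily small fraction of its nodes. Arrays of permutation matrices show that the exponent is optimal. This reduces the best attainable gain, in the linear model of Schlegel and Zhang, to an extremal eigenvalue problem. For $d=6$, every such code has an absorption set of size at most $m\rho^{-1+\varepsilon}$ and gain at least $\sqrt8+\sqrt3-\varepsilon\approx4.56$. The constant is best possible. In the best codes, the usual estimate $5-b/a$ is at most about $3$ at this size.

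## I. Summary

Iterative decoders of low-density parity-check (LDPC) codes fail at high signal-to-noise ratios on small subgraphs called trapping sets [2], among which the absorption sets are especially important [3]. Schlegel and Zhang [1] classified the small absorption sets of the $(6,32)$-regular IEEE 802.3an code by topology. They found none with fewer than seven nodes and identified one dominant $(8,8)$ topology. They described the dynamics of a set by its *gain*, the largest eigenvalue of a linear model, and approximated the gain of an $(a,b)$ set by $5-b/a$. The model, which has a precursor in work of Sun, was refined in [4]. Later designs remove particular topologies in order to enlarge the smallest sets or to lower their gain [5]–[7].

In this paper we determine how far such designs can go at high rates. For variable degree at least six, each elementary absorption set topology has a critical size, determined by its densest subgraph. Above that size, approximate covers of the topology occur as absorption sets in *every* regular code without 4-cycles. Below it they can be avoided, and one code does so for all topologies at once. No expansion or larger girth is assumed, so the unavoidability result includes dense arrays of permutation matrices like the one used in the standard. We then use it to find the gain that a designer must accept.

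The closest earlier result is the hypergraph Moore bound. It was conjectured by Feige [8], proved up to logarithmic factors in [9], and proved in full in [10], [11]. Applied to $j\ge4$ block rows of an array code, it gives a set of size $m\rho^{-2/(j-2)}$, up to a logarithmic factor, that satisfies all checks in those rows. It needs no girth assumption and has a better error term than ours. However, it applies only to integer $j$, it does not prescribe a topology, and the regular elementary sets of this kind have gain $j-1$. Janzer, Sudakov and Tomon [12] treat non-integer densities of small subgraphs of graphs, without controlling degrees or parities; see [13] for hypergraphs.

We borrow the use of trees with prescribed leaves from [12], [14], and our buffer of checks resembles a vertex of the Kikuchi graphs in [9]. The main new step is to join the trees by means of Marton's transportation inequality [15].

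All results concern the code graph and its linear model as $\rho\to\infty$. The constants are far too large to give a bound at length 2048, and we make no claim about the error rate of a particular decoder.

## II. Background

A *$(d,\rho)$ code* is a Tanner graph **without 4-cycles** that has $n$ variable nodes of degree $d\ge3$ and $m$ checks of degree $\rho\ge2$. Thus $dn=m\rho$, two checks share at most one variable, and $m\ge\rho$. We write $\mathcal N(A)$ for the checks adjacent to a set $A$ of variables, and put

$$h=\lfloor d/2\rfloor+1,\qquad S(k)=m\rho^{-2/(k-2)}.$$

**Definition 1.** Let $A$ be a nonempty set of $a$ variables, and let $b$ be the number of checks with an odd number of neighbors in $A$. For $v\in A$, let $\mathrm{Deg}(v)$ count the checks of $v$ with an even number of neighbors in $A$. The set is an $(a,b)$ *absorption set* if $\mathrm{Deg}(v)\ge h$ for all $v\in A$. A set of variables is *elementary* if no check has more than two neighbors in it.

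**Definition 2.** The *topology* $T(A)$ is the simple graph on $A$ with one edge for each check that has exactly two neighbors in $A$. The *gain* $\mu(G)$ of a graph is the spectral radius of its non-backtracking matrix. This matrix is indexed by directed edges, and its ones are at the positions $(uv,vw)$ with $w\ne u$. The gain of $A$ is $\mu(T(A))$.

For elementary sets this is the eigenvalue $\mu_{\max}$ of the matrix $\mathbf{VC}$ in [1], where the correcting messages of iteration $j$ are discounted by $\mu_{\max}^{-j}$. Checks with three or more neighbors in $A$ are omitted because their outputs to $A$ have no linear term in the internal messages.

For a finite simple graph $F$, let $\mathrm{mad}(F)$ be the largest average degree of a subgraph. A *cover* of $F$ replaces all vertices by disjoint sets of equal size, and each edge by a perfect matching between the corresponding sets.

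**Definition 3.** A nonempty set $A$ is an *$\varepsilon$-copy* of $F$ if it has an elementary subset $A_0$ such that:

1. $|A\setminus A_0|\le\varepsilon|A|$, and $T(A_0)$ is an induced subgraph of $T(A)$;
2. $T(A_0)$ arises from a cover of $F$ by deleting at most $\varepsilon|A|$ vertices.

## III. Absorption Sets in Codes Without 4-Cycles

### A. Finding Unavoidable Absorption Sets

**Theorem 1.** *Let $F$ be a finite simple graph with maximum degree at most $d$ and minimum degree $d_F$. Let $k>\max\{4,\mathrm{mad}(F)\}$ and $0<\varepsilon<1$. If $\rho\ge\rho_0(d,F,k,\varepsilon)$, then every $(d,\rho)$ code contains an $\varepsilon$-copy $A$ of $F$ with*

$$|A|\le S(k)\qquad\text{and}\qquad \mathrm{Deg}(v)\ge d_F\ \text{ for every }v\in A.$$

*Moreover, $A$ can be found inside any prescribed set of at least $\varepsilon n$ variables.*

*Proof:* See Appendix D, which uses the lemmas below. ∎

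The degree condition has no exceptional nodes, so $A$ is an absorption set whenever $d_F\ge h$.

The proof cuts $F$ into trees and places many random copies of each tree in the code. The copies are coupled so that almost all cut edges are rejoined. The remaining loose ends are cancelled against a second structure of the same kind. We begin with a fractional form of Hakimi's orientation theorem [16].

**Lemma 2.** *Let $\mathrm{mad}(F)\le2\kappa+2$. Each edge can split a unit load between its ends so that every vertex receives at most $\kappa+1$, and the edges that load both ends form a forest.*

*Call the other edges* arcs, *and direct each toward its loaded end. Then at most $\kappa|I|+1$ arcs have their head in any vertex set $I$ that is connected in the forest.*

*Proof:* Any $t$ edges touch at least $t/(\kappa+1)$ vertices, so a splitting exists by the max-flow min-cut theorem. If the edges that load both ends contain a cycle, shift load around it until one share vanishes. This preserves all vertex loads, and repeating it leaves a forest. Of the load on $I$, which is at most $(\kappa+1)|I|$, the forest edges inside $I$ supply $|I|-1$. ∎

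For the rest of this subsection put $\kappa=\frac12\max\{4,\mathrm{mad}(F)\}-1\ge1$. Replace $F$ by its bipartite double cover. The splitting lifts to this cover, so $\mathrm{mad}(F)\le2\kappa+2$ still holds. By König's theorem we may color the edges properly with $1,\dots,d$. Fix a spanning forest and arcs as in Lemma 2, and let $f=|V(F)|$. Choose

$$\frac2{k-2}<\alpha<\frac1\kappa,\qquad \zeta=\tfrac12\min\{\alpha,1-\alpha\kappa\},\qquad \gamma=\frac{\zeta}{4df},\qquad r=\lceil m\rho^{-\alpha}\rceil .$$

Since $m\ge\rho$, we have $r\to\infty$ and $r\le2m\rho^{-\alpha}$. All asymptotic notation refers to $\rho\to\infty$ and is uniform over codes.

**Definition 4.** A set $X$ of variables is *good* if:

1. $|X|\ge n\rho^{-\gamma}$;
2. each $c\in\mathcal N(X)$ has $\deg_X(c)\ge\rho^{1-\gamma}$ neighbors in $X$;
3. $\mathcal N(X)$ can be labeled with $1,\dots,d$ so that every $x\in X$ has one check $c_j(x)$ of each label $j$.

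Fix a good set and such a labeling. On the checks of each label, $\pi(c)=\deg_X(c)/|X|$ is a probability distribution, and

$$\rho^{-\gamma}/m\le\pi(c)\le d\rho^{\gamma}/m. \tag{1}$$

Let $\tau$ be a tree of the forest, possibly a single vertex. Its *sites* are the pairs $(i,j)$ with $i\in\tau$ and $1\le j\le d$, where $(i,j)$ and $(i',j)$ are identified if $ii'$ is a forest edge of color $j$. An arc of color $j$ occupies one site at its tail and one at its head. Head sites are called *inputs*.

A *placement* $W$ of $\tau$ assigns a variable $x_i\in X$ to each $i\in\tau$ so that the check $W(i,j)=c_j(x_i)$ is well defined on sites. We give it probability

$$\nu(W)=\frac1{|X|}\prod_{u}\frac1{\deg_X W(u)},$$

where $u$ runs over the sites of the forest edges of $\tau$. This law can be generated from any starting site. Draw its check from $\pi$, and then move outward, choosing each $x_i$ uniformly among the neighbors in $X$ of the check through which $i$ is entered. In particular, the check at every site has law $\pi$.

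For independent $W,W'\sim\nu$ and a set $V$ of sites, define

$$w(V)=\mathbb E\Big[\mathbf 1\{W=W'\text{ on }V\}\prod_{\text{inputs }u\in V}\frac1{r\,\pi(W(u))}\Big].$$

**Lemma 3.** *We have $w(\emptyset)=1$, and $w(\{u\})=1/r$ for each input $u$. For large $\rho$, every other $V$ satisfies $w(V)\le\rho^{-\zeta}/r$.*

*Proof:* See Appendix A. ∎

This estimate allows independent random checks to be regrouped into inputs of random placements with almost no waste.

**Lemma 4.** *Let $\tau$ have $s$ inputs. There is a randomized procedure, the* converter, *which in step $t$ emits a placement $W_t$ and then reads one check, called a* token, *for each input. If all tokens are independent and have law $\pi$ on the appropriate label, then:*

1. *$W_1,W_2,\dots$ are independent with law $\nu$.*
2. *The inputs of $W_1,\dots,W_J$ can be matched to distinct tokens, read for the same input and equal to the check there, with at most $sr+o(1)J$ exceptions in expectation.*
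3. *If $u$ is not an input, and $B$ is a set of $O(r)$ checks determined before the coins of step $t$ are tossed, then $\Pr(W_t(u)\in B)=o(1)$.*

*Proof:* See Appendix B. ∎

**Lemma 5.** *For each $0<\delta<1$ there is an integer $K=K(d,F,\delta)$ with the following property. For large $\rho$, every good set contains an elementary set whose topology arises from a cover of $F$ with $N=Kr$ vertices by deleting at most $\delta N$ vertices.*

*Proof:* See Appendix C. ∎

### B. Codes Without Smaller Sets

The matching construction is a standard probabilistic expansion estimate, arranged to give the array format of the IEEE code.

**Theorem 6.** *There is $c=c(d)>0$ such that, for all integers with $2\le\rho\le cq$, some $d\times\rho$ array of $q\times q$ permutation matrices defines a $(d,\rho)$ code with the following property. For every real $k\in[3,d]$, each nonempty set $A$ of $a\le cS(k)$ variables has*

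$$\mathrm{mad}(T(A))<k\qquad\text{and}\qquad b>(d-k)a .$$

*Proof:* See Appendix E. ∎

For $\rho=\lfloor cq\rfloor$ and $2<k<4$, we have $S(k)\to0$. Theorem 1 therefore cannot hold as stated for $k<4$.

**Corollary 7.**

1. *Let $F$ have maximum degree at most $d$, let $3\le k<\mathrm{mad}(F)$, and let $\varepsilon$ be small in terms of $d,F,k$. The codes of Theorem 6 contain no $\varepsilon$-copy of $F$ of size at most $cS(k)$.*
2. *Let $d\ge6$, $0\le\beta\le d-h$ and $\eta>0$. For large $\rho$, every $(d,\rho)$ code has an absorption set with $b\le\beta a$ and $a\le\rho^{\eta}S(d-\beta)$. The codes of Theorem 6 have none with $b\le\beta a$ and $a\le cS(d-\beta)$.*

*Proof:* See Appendix F. ∎

Thus $2/(\mathrm{mad}(F)-2)$ is the exact critical exponent whenever $\mathrm{mad}(F)\ge4$. Part 2 restates this in the parameters $a$ and $b/a$ by which [1] ranks absorption sets. For integer $\beta$ it also follows from the hypergraph Moore bound.

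## IV. Gain Analysis of Unavoidable Absorption Sets

The gain depends on more than $a$ and $b$, which is why control of the topology is needed. Define

$$g(k)=\sup\{\mu(F):\ F\text{ has maximum degree at most }d,\ \mathrm{mad}(F)<k\}.$$

For a graph $G$ and a real vector $y$ on its vertices, put

$$E_G(z,y)=\sum_v(z^2-1+\deg v)\,y_v^2-2z\sum_{uv\in E(G)}y_uy_v .$$

By the Ihara–Bass formula [17], a number $z>1$ is a non-backtracking eigenvalue exactly when the matrix of this quadratic form is singular. The form is positive definite for large $z$, and the spectral radius is an eigenvalue by the Perron–Frobenius theorem. Hence

$$z>1\text{ and }E_G(z,y)<0\ \Longrightarrow\ \mu(G)>z, \tag{2}$$

$$\mu(G)>1\ \Longrightarrow\ E_G(\mu(G),y)=0\text{ for some }y\ne0. \tag{3}$$

Taking $y$ constant in (2) recovers the known fact that $d-1-b/a$ is a lower bound on the gain of an elementary absorption set (compare [18]).

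**Theorem 8.** *Let $d\ge6$, $h<k\le d$ and $\varepsilon>0$. For large $\rho$, every $(d,\rho)$ code has an absorption set of size at most $\varepsilon S(k)$ and gain at least $g(k)-\varepsilon$. In the codes of Theorem 6, no set of size at most $cS(k)$ has gain above $g(k)$.*

*Proof:* The second statement is immediate from Theorem 6. For the first, take a graph in the definition of $g(k)$ with gain above $g(k)-\varepsilon/2$.

We first raise its minimum degree. While some vertex has degree below $h$, join it by one edge to a new copy of a connected bridgeless $h$-regular graph $R$ with $|R|>2/(k-h)$. Degrees stay at most $d$, since $h+1\le d$. A proper subset of $t\ge1$ vertices of $R$ accounts for at most $(ht-2)/2+1<kt/2$ edges, including the joining edge. All of $R$ accounts for $h|R|/2+1<k|R|/2$ edges. The resulting graph $F$ therefore has $\mathrm{mad}(F)<k$ and minimum degree at least $h$.

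The gain has not decreased, and $\mu(F)\ge h-1>\sqrt{d-1}$. Take $y$ from (3). The quadratic $z\mapsto E_F(z,y)$ has the root $\mu(F)$, and the product of its roots is at most $d-1$. Its other root is thus smaller, so $E_F(z,y)<0$ for some $z>\max\{1,g(k)-\varepsilon\}$.

Apply Theorem 1 with a parameter strictly between $\mathrm{mad}(F)$ and $k$, and with accuracy $\varepsilon'$. For large $\rho$ we obtain an absorption set $A$ of size at most $\varepsilon S(k)$. Lifting $y$ to the associated cover multiplies $E_F(z,y)$ by the number of sheets, which is at least $(1-\varepsilon')|A|/|V(F)|$. Keep these values on $A_0$ and put zero on $A\setminus A_0$. In passing from the cover to $T(A)$, only $O(\varepsilon'|A|)$ bounded terms change. The form stays negative for small $\varepsilon'$, and (2) applies. ∎

It remains to estimate $g$. The next lemma adapts to the non-backtracking matrix an adjacency bound of Hayes [19] and the layered examples of Dvořák and Mohar [20]. Let

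$$\Psi(x)=\tfrac12\Big(x+\sqrt{x^2-4(d-1)}\Big)$$

be the larger solution $z$ of $z+(d-1)/z=x$.

**Lemma 9.** *Let $j\ge2$ be an integer, $\ell\in\{0,1\}$, and $2j+\ell<k\le d$. Then*

$$\Psi\Big(\ell+2\sqrt{j(d-j-\ell)}\Big)\le g(k)\le\Psi\Big(\sqrt{k(2d-k)}\Big).$$

*For $\ell=0$, the two bounds meet as $k$ decreases to $2j$.*

*Proof:* See Appendix G. ∎

**Corollary 10.** *Let $\varepsilon>0$. For large $\rho$, every $(6,\rho)$ code has an absorption set of size at most $m\rho^{-1+\varepsilon}$ and gain at least $\sqrt8+\sqrt3-\varepsilon$.*

*Conversely, there is $\eta>0$ such that, in the codes of Theorem 6 with $d=6$ and large $\rho$, every nonempty set of size at most $m\rho^{-1+\eta}$ has gain at most $\sqrt8+\sqrt3+\varepsilon$ and satisfies $5-b/a\le3+\varepsilon$.*

*Proof:* Take $k$ slightly above $4$ in Theorems 6 and 8 and in Lemma 9. For $d=6$ we have $\Psi(\sqrt{32})=\sqrt8+\sqrt3$. ∎

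## V. Numerical Values for Variable Degree Six

Table I applies Theorem 1 and Corollary 7 to elementary sets with parameters listed in [1]. Each graph is its own densest subgraph. This is clear for the regular ones, and in the others every proper induced subgraph has average degree at most $4$.

**Table I.** Critical sizes, up to arbitrarily small powers of $\rho$.

| Topology | mad | Critical size | For $\rho=\lfloor cq\rfloor$ |
|---|---|---|---|
| $(7,14)$, $(8,16)$ | $4$ | $m\rho^{-1}$ | $1$ |
| $(7,12)$ | $30/7$ | $m\rho^{-7/8}$ | $q^{1/8}$ |
| $(8,12)$ | $9/2$ | $m\rho^{-4/5}$ | $q^{1/5}$ |
| dominant $(8,8)$ | $5$ | $m\rho^{-2/3}$ | $q^{1/3}$ |

Table II compares the unavoidable gain with the estimate $5-b/a$.

**Table II.** Limiting values for the best codes.

| Limit | Size scale | Least $b/a$ | $5-b/a$ | Largest gain |
|---|---|---|---|---|
| $k\downarrow4$ | $m\rho^{-1}$ | $2$ | $3$ | $\sqrt8+\sqrt3=4.560\ldots$ |
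| $k\downarrow5$ | $m\rho^{-2/3}$ | $1$ | $4$ | between $4.872$ and $4.895$ |

## VI. Conclusion

Among regular codes without 4-cycles, with fixed variable degree at least six and growing check degree, a probabilistic array construction has the optimal size exponent for approximate covers of every elementary absorption set topology. For variable degree six, the first size scale at which absorption sets are unavoidable already forces a gain of about $4.56$, above the gain $4$ of the dominant set in [1]. It remains open whether exact covers can be forced at the same sizes, and whether $g(k)$ has a closed form for general $k$.

## Appendix A: Proof of Lemma 3

For an input $u$, we have $w(\{u\})=\sum_c\pi(c)^2/(r\pi(c))=1/r$. For any other single site, (1) gives $w\le d\rho^\gamma/m\le2d\rho^{\gamma-\alpha}/r$, which suffices.

Now let $|V|\ge2$, and let $V$ contain $s$ inputs. Fix $W$. We bound the probability that the set of sites where $W'$ agrees with $W$ is exactly a given $Z\supseteq V$. There are $O(1)$ choices of $Z$.

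Call $i\in\tau$ *locked* if at least two of its sites lie in $Z$. Since there are no 4-cycles, this forces $x_i'=x_i$, so we may assume that all its sites lie in $Z$. Partition $Z$ into *clusters*. Each connected component of locked vertices gives one cluster, consisting of all its sites. Each remaining site of $Z$ is a cluster by itself.

Suppose there are $\lambda$ locked vertices and $\chi$ clusters, and put $t=\lambda+\chi-1$. Then $t\ge1$, because $|Z|\ge2$. Lemma 2 and $\kappa\ge1$ give

$$s-1\le\kappa\lambda+\chi-1\le\kappa t. \tag{4}$$

Generate $W'$ from a site of $Z$. That site agrees with probability at most $d\rho^\gamma/m$. Call a vertex *charged* if it has a site in $Z$ other than the one through which it is entered. Given the entry check, at most one variable gives this agreement. Each charged vertex therefore contributes a conditional probability of at most $\rho^{\gamma-1}$.

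All locked vertices are charged. In each cluster other than the starting one, the first site generated is produced by an unlocked vertex, which is then charged. These $\chi-1$ vertices are distinct, since an unlocked vertex has at most one site in $Z$. So at least $t$ vertices are charged. In particular $t\le f$, and the probability of $Z$ is at most $d\rho^{\gamma(1+f)-t}/m$.

By (1), the weight in $w(V)$ is at most $(\rho^\gamma m/r)^s$. Using $1\le m/r\le\rho^\alpha$, (4) and $s\le df$, the contribution of $Z$ is at most

$$\frac dr\,\rho^{\gamma(1+f+s)-(1-\alpha\kappa)t}\le\frac dr\,\rho^{-3\zeta/2}.$$

Summing over $Z$ proves the lemma. ∎

## Appendix B: Proof of Lemma 4

The converter keeps a buffer with one row of $r$ cells for each input. Let $P$ be the law under which all cells are independent with law $\pi$ on the label of their row.

Define a *planted experiment* as follows. Draw $W\sim\nu$, mark one uniformly random cell in each row $u$, and write $W(u)$ there. Fill the other cells independently from $\pi$. Let $Q$ be the law of the resulting buffer. If $n_u(c)$ counts the occurrences of $c$ in row $u$, its density is

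$$\varphi=\frac{dQ}{dP}=\mathbb E_W\prod_u\frac{n_u(W(u))}{r\pi(W(u))}.$$

The rows are independent under $P$, and

$$\mathbb E_P\frac{n_u(c)\,n_u(c')}{r^2\pi(c)\pi(c')}=1-\frac1r+\frac{\mathbf 1\{c=c'\}}{r\pi(c)}.$$

Expanding over sets $U$ of inputs gives

$$\mathbb E_P\varphi^2=\sum_U(1-1/r)^{s-|U|}w(U)\le1+2^s\rho^{-\zeta}/r. \tag{5}$$

Here the terms with $|U|\le1$ sum to a binomial probability, which is at most one, and Lemma 3 bounds the others. It follows that

$$D(Q\|P)\le\ln\mathbb E_P\varphi^2\le2^s\rho^{-\zeta}/r.$$

Marton's inequality [15] states that a product law $P$ on $M$ coordinates can be coupled with any law $Q$ so that the expected Hamming distance is at most $\sqrt{M\,D(Q\|P)/2}$. With $M=sr$, we obtain a coupling that changes $O(\rho^{-\zeta/2})$ cells in expectation.

Start with a buffer drawn from $P$. Each step uses fresh coins for three operations.

1. Apply the coupling, so that the buffer has law $Q$.
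2. Draw $W_t$ and the marked cells from their conditional law, given the buffer, in the planted experiment. Emit $W_t$.
3. Overwrite the marked cells with the new tokens.

After operation 2, the joint law is that of the planted experiment. Given $W_t$ and the marks, the unmarked cells are independent with law $\pi$. After operation 3, the buffer therefore has law $P$ and is independent of $W_t$. By induction it is independent of $(W_1,\dots,W_t)$, which proves part 1.

The entry removed from row $u$ equals $W_t(u)$. If this entry is a token that has not been changed since it was read, match the two. Each exception uses up either one of the $sr$ initial entries or one change made in operation 1. This proves part 2.

For part 3, let $u$ be a site that is not an input. Define $\varphi_c$ by inserting $\mathbf 1\{W(u)=c\}$ into the expectation defining $\varphi$. Given the buffer after operation 1 and all earlier events, $W_t(u)=c$ has probability $\varphi_c/\varphi$. If $|B|\le B_0=O(r)$, the Cauchy–Schwarz inequality and the expansion used in (5) give

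$$\Pr(W_t(u)\in B)\le\mathbb E_P\max_{|B'|\le B_0}\sum_{c\in B'}\varphi_c\le\Big(B_0\sum_c\mathbb E_P\varphi_c^2\Big)^{1/2}\le\Big(B_0\sum_Uw(U\cup\{u\})\Big)^{1/2}.$$

By Lemma 3, this is $O(\rho^{-\zeta/2})$. ∎

## Appendix C: Proof of Lemma 5

### A. A network of converters

Let $L=\lceil3df^2/\delta\rceil$ and $J=Lr$. Let $\Omega$ be the binary vector space with a basis vector $\mathbf 1_{e,l}$ for each arc $e$ and each $1\le l\le L$. For every tree $\tau$, layer $l\le L$ and $\omega\in\Omega$, run a converter $(\tau,l,\omega)$ for $J$ steps. Run the converters one after another, in order of layers.

The tokens of layer 1 are fresh independent samples. For $l>1$, suppose an arc $e$ has its tail in $\tau'$ and its head in $\tau$, where possibly $\tau'=\tau$. As its tokens for $e$, converter $(\tau,l,\omega)$ reads the checks at the tail site of $e$ in the placements of $(\tau',l-1,\omega+\mathbf 1_{e,l})$.

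Every converter on which this stream depends has an index that agrees with $\omega+\mathbf 1_{e,l}$ in the coordinates of layer $l$. Streams for different arcs therefore depend on disjoint sets of coins. By induction on $l$, Lemma 4 applies to every converter.

Take one copy of $\tau$ for each emitted placement of $\tau$. Each vertex of $F$ then has $L|\Omega|J$ copies, so there are $N=Kr$ vertices with $K=fL^2|\Omega|$. For each arc, the token matching gives a partial matching between the copies of its ends. Complete these arbitrarily to perfect matchings. The result is a cover $\tilde F$ of $F$.

### B. Removing coincidences

Call a placement *clean* if its sites carry distinct checks and no check at a non-input site occurs in an earlier placement.

Two given sites of one placement coincide with probability at most $\rho^{\gamma-1}$, as is seen by generating the placement from one of them. Earlier placements use at most $dN=O(r)$ checks. By part 3 of Lemma 4, each placement is therefore clean with probability $1-o(1)$.

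Keep a placement if it is clean and all its inputs are matched to tokens from clean placements. Layer 1 contains a fraction $1/L$ of the placements. In the other layers, the expected fraction with an unmatched input is at most $df/L+o(1)$. A placement that is not clean feeds at most $df$ others. There are at most $N$ placements, each with at most $f$ vertices. Hence the expected number of deleted vertices is at most

$$(2df^2/L+o(1))N<\delta N.$$

Fix an outcome with at most $\delta N$ deleted vertices.

Every check in a kept placement originates at a non-input site of a clean placement, and different such origins carry different checks. An origin is either a forest edge, or a site of a single vertex whose check is passed to at most one input. So each check is carried by at most two kept vertices, and if by two, it corresponds to a forest edge or a matched arc between them.

Every edge added to complete the matchings has a deleted head. Two kept vertices cannot carry the same variable, since they would be joined by $d$ edges of the simple graph $\tilde F$. The kept variables thus form an elementary set whose topology is the subgraph of $\tilde F$ induced by the kept vertices. ∎

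## Appendix D: Proof of Theorem 1

Let $X_0$ be the prescribed set of variables. Put

$$\eta=\varepsilon/10,\qquad\delta=\frac{\gamma\eta}{4d^2},\qquad p=\rho^{-\gamma/(2d)},\qquad\theta=(p/d)^d,$$

and take $N$ from Lemma 5. Let $\mathcal A$ be the family of all elementary subsets of $X_0$ with a topology as in that lemma.

*Step 1: a sparse random set of checks still supports a member of $\mathcal A$.* Independently give each check the label $j$ with probability $p/d$ for $j=1,\dots,d$, and otherwise no label. Let $Y$ be the set of labeled checks.

Each variable sees all $d$ labels with probability at least $\theta$. So with probability at least $\theta/2$, at least $\theta|X_0|/2$ variables of $X_0$ do so. Among these, repeatedly delete the neighbors of any check that has fewer than $\rho^{1-\gamma}$ of them left. At most $m\rho^{1-\gamma}=dn\rho^{-\gamma}$ variables are deleted. Since $\theta=d^{-d}\rho^{-\gamma/2}$, a good set remains for large $\rho$. By Lemma 5,

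$$\Pr\big(\mathcal N(A)\subseteq Y\text{ for some }A\in\mathcal A\big)\ge\theta/2 .$$

*Step 2: fixing the loose ends.* For each $A\in\mathcal A$, choose a set $D(A)$ of checks with one neighbor in $A$, taking $\max\{0,d_F-\deg_{T(A)}v\}$ of them at each $v\in A$. Then $|D(A)|\le d\delta N$.

Say that $A$ *fits* a set $R$ of checks if $R\cap\mathcal N(A)$ consists exactly of $D(A)$ and the checks with two neighbors in $A$. A given $A$ fits a uniformly random $R$ with probability at least $2^{-dN}$. Since $\alpha<1$, for large $\rho$ the number of possible sets $D(A)$ is at most

$$\big(em/(d\delta N)\big)^{d\delta N}\le\rho^{d\delta N}.$$

By averaging over $R$ and a union bound over $D$, there are fixed $R$ and $D$ such that the family $\mathcal B$ of those $A\in\mathcal A$ that fit $R$ and have $D(A)=D$ satisfies

$$\Pr\big(\mathcal N(A')\subseteq Y\text{ for some }A'\in\mathcal B\big)\ge2^{-dN}\rho^{-d\delta N}\theta/2. \tag{6}$$

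*Step 3: two almost disjoint members.* Fix $A\in\mathcal B$. Then

$$\Pr\big(|Y\cap\mathcal N(A)|\ge\eta N\big)\le2^{dN}p^{\eta N}=2^{dN}\rho^{-2d\delta N}.$$

As $N\to\infty$, this is smaller than the right side of (6) for large $\rho$. Hence some $A'\in\mathcal B$ shares fewer than $\eta N$ checks with $A$.

*Step 4: cancellation.* Let $A^*=A\,\triangle\,A'$. Within $R$, both $A$ and $A'$ have odd degree exactly on $D$. Every check of $R$ therefore has even degree in $A^*$. Each variable of $A\cup A'$ has at least $d_F$ checks in $R$, so $\mathrm{Deg}(v)\ge d_F$ throughout $A^*$.

Remove from $A$ and $A'$ all variables adjacent to a shared check, at most $4\eta N$ in total. What remains is an elementary subset of $A^*$ with at least $N$ variables. Its topology is induced in $T(A^*)$. It arises from the disjoint union of two covers of $F$, which is itself a cover, by deleting at most $(2\delta+4\eta)N\le\varepsilon|A^*|$ vertices. So $A^*$ is an $\varepsilon$-copy of $F$.

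Finally, $|A^*|\le2N=O(m\rho^{-\alpha})$, which is at most $S(k)$ for large $\rho$. ∎

## Appendix E: Proof of Theorem 6

Choose the permutation matrices independently and uniformly, so that $m=dq$ and $n=\rho q$. A *line* is a row or a column of one block.

We use the lopsided local lemma for random permutations [21], [22]. Consider events $E$, each asserting that a specified set of $|E|$ entries are ones. Call two events adjacent if they use a common line. If numbers $x_E\in[0,1)$ satisfy

$$\Pr(E)\le x_E\prod_{E'\sim E}(1-x_{E'}),$$

then with positive probability none of the events occurs.

Take $x_E=e^{|E|}\Pr(E)$. It suffices that the sum of $x_E$ over the events using any one line be at most $1/4$. Indeed, $E$ uses $2|E|$ lines, and $1-x\ge e^{-2x}$ for $0\le x\le1/4$, so the product is then at least $e^{-|E|}$.

A set $A$ of $a$ variables has $da-|\mathcal N(A)|$ *collisions*. For $a\le cS(d)$, let $k_a$ be the least $k\in[3,d]$ with $a\le cS(k)$. A bad event specifies all edges of a set $A$, and is of one of two kinds:

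- $a=2$, and there are at least two collisions, which means a 4-cycle;
- $a\le cS(d)$, and there are at least $k_aa/2$ collisions.

Assume $c\le1/(2d)$, so that $a\le q/2$. When the edges of $A$ are exposed one at a time, each collides with conditional probability at most $2a/q$. The probability of at least $t$ collisions is thus at most $2^{da}(2a/q)^t$.

By symmetry, each line carries a fraction $a/n$ of the total weight of the bad events of size $a$. The 4-cycles contribute at most

$$n(2e)^{2d}(4/q)^2\le16(2e)^{2d}c.$$

For the second kind, $(2a/q)^{k_a/2}\le2\sqrt{2cd}\,a/n$. Together with $\binom na\le(en/a)^a$, this bounds their contribution by

$$\sum_{a\ge1}\big(2e(2e)^d\sqrt{2cd}\big)^a .$$

For small $c$, each contribution is at most $1/8$, so some array avoids all bad events.

In that array, every nonempty set of $a\le cS(k)$ variables has fewer than $ka/2$ collisions. Applying this to all subsets of $A$ gives $\mathrm{mad}(T(A))<k$. The number of checks with exactly one neighbor in $A$ is at least $da$ minus twice the number of collisions, so $b>(d-k)a$. ∎

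## Appendix F: Proof of Corollary 7

*Part 1.* Let $f=|V(F)|$ and $\varepsilon\le1/2$, and let the cover in Definition 3 have $M$ sheets. At most $\varepsilon a\le2\varepsilon fM$ of its vertices are deleted. The preimage of a densest subgraph of $F$ therefore retains average degree at least $\mathrm{mad}(F)-4df\varepsilon$. This is at least $k$ for small $\varepsilon$, and Theorem 6 applies.

*Part 2.* The last statement is Theorem 6 with $k=d-\beta$. For $\beta=0$, apply Theorem 1 to $K_{d+1}$ with $k$ slightly above $d$. Then $\mathrm{Deg}(v)=d$ for all $v$, so $b=0$.

For $\beta>0$, choose a rational $\bar k\in(d-\beta,d)$ close to $d-\beta$. Write $\bar k=j+\xi$ with an integer $j\ge h$ and $0\le\xi<1$. Take an integer $M\ge d$ with $\xi M$ integral. On $\mathbb Z_M\times\{0,1\}$, define $F$ by joining:

- $(i,s)$ to $(i+1,s)$, which gives two cycles;
- $(i,0)$ to $(i+t,1)$ for $1\le t\le j-2$;
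- $(i,0)$ to $(i,1)$ whenever $\lfloor\xi(i+1)\rfloor>\lfloor\xi i\rfloor$.

The degrees are $j$ or $j+1$, with average $\bar k$. In an induced subgraph, a whole cycle has degree sum at most $\bar kM$. A maximal proper run of $t$ consecutive cycle vertices has degree sum at most

$$2(t-1)+(j-2)t+\xi t+1\le\bar kt.$$

Hence $\mathrm{mad}(F)=\bar k$.

An $\varepsilon$-copy $A$ of $F$ has $2|E(T(A))|\ge(\bar k-3d\varepsilon)a$. Therefore $b\le(d-\bar k+3d\varepsilon)a\le\beta a$ for small $\varepsilon$. Apply Theorem 1 with $k$ slightly above $\bar k$. ∎

## Appendix G: Proof of Lemma 9

*Upper bound.* Let $F$ be a graph in the definition of $g(k)$, and let $z=\mu(F)$. Since $\Psi\ge\sqrt{d-1}$, we may assume $z>\sqrt{d-1}$. Put $t=\sqrt{(2d-k)/k}$, so that $1\le t\le z$.

Split the edges as in Lemma 2, with vertex loads $i_u\le k/2$. On each edge $uv$, average the inequalities

$$2y_uy_v\le ty_u^2+y_v^2/t\qquad\text{and}\qquad 2y_uy_v\le y_u^2/t+ty_v^2,$$

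weighted by the shares of $u$ and $v$ respectively. For $y$ as in (3), this gives

$$0\le\sum_uy_u^2\Big[z\Big(t-\frac1t\Big)i_u+\Big(\frac zt-1\Big)\deg u-z^2+1\Big]\le\|y\|^2\Big[z\sqrt{k(2d-k)}-z^2-(d-1)\Big].$$

Thus $z\le\Psi\big(\sqrt{k(2d-k)}\big)$.

*Lower bound.* Put $s=d-j-\ell>j$. Take layers $V_1,\dots,V_L$ with $|V_l|=2j^{L-l+1}s^l$. Join consecutive layers by disjoint copies of $K_{j,s}$, with $j$ vertices in the earlier layer and $s$ in the later one. If $\ell=1$, add a perfect matching inside each layer.

All degrees are at most $d$. Charge each edge between layers to its later end, and each matching edge equally to both ends. This shows that the maximum average degree is at most $2j+\ell<k$.

Let $y=|V_l|^{-1/2}$ on $V_l$, and let $x=\ell+2\sqrt{js}$. We have $x>2\sqrt{d-1}$, because $js>j+s\ge d-1$. The resulting graph $F$ satisfies

$$E_F(z,y)\le L\,(z^2-xz+d-1)+2z\sqrt{js}.$$

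For any $z$ slightly below $\Psi(x)$, this is negative when $L$ is large. By (2), $g(k)\ge\Psi(x)$. ∎

## References

[1] C. Schlegel and S. Zhang, "On the dynamics of the error floor behavior in (regular) LDPC codes," arXiv:0902.1786, 2009.

[2] T. Richardson, "Error floors of LDPC codes," in *Proc. Allerton Conf.*, 2003.

[3] L. Dolecek, Z. Zhang, V. Anantharam, M. J. Wainwright, and B. Nikolić, "Analysis of absorbing sets and fully absorbing sets of array-based LDPC codes," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] B. K. Butler and P. H. Siegel, "Error floor approximation for LDPC codes in the AWGN channel," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[5] J. Wang, L. Dolecek, and R. Wesel, "The cycle consistency matrix approach to absorbing sets in separable circulant-based LDPC codes," arXiv:1208.6094.

[6] H. Xiong, G. Wang, Z. Ma, and G. Yan, "The impact of the distance between cycles on elementary trapping sets," arXiv:2503.01341.

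[7] Z. Zhao, H. Xiong, Z. Ye, L. Li, and G. Yan, "Turán-theoretic bounds on several elementary trapping sets in LDPC codes," arXiv:2604.12332.

[8] U. Feige, "Small linear dependencies for binary vectors of low weight," in *Building Bridges*, Springer, 2008.

[9] V. Guruswami, P. K. Kothari, and P. Manohar, "Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random," in *Proc. STOC*, 2022.

[10] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, and R. Wang, "The hypergraph Moore bound," arXiv:2607.14068.

[11] A. Schmidhuber and M. B. Hastings, "A spectral proof of the hypergraph Moore bound," arXiv:2607.26028.

[12] O. Janzer, B. Sudakov, and I. Tomon, "Small subgraphs with large average degree," arXiv:2207.02170.

[13] P. Kuang and Y. Wang, "A phase transition for small dense subhypergraphs," arXiv:2609.23720.

[14] B. Bukh and D. Conlon, "Rational exponents in extremal graph theory," *J. Eur. Math. Soc.*, vol. 20, 2018.

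[15] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[16] S. L. Hakimi, "On the degrees of the vertices of a directed graph," *J. Franklin Inst.*, vol. 279, 1965.

[17] H. Bass, "The Ihara–Selberg zeta function of a tree lattice," *Int. J. Math.*, vol. 3, 1992.

[18] N. Alon, S. Hoory, and N. Linial, "The Moore bound for irregular graphs," *Graphs Combin.*, vol. 18, 2002.

[19] T. P. Hayes, "A simple condition implying rapid mixing of single-site dynamics on spin systems," in *Proc. FOCS*, 2006.

[20] Z. Dvořák and B. Mohar, "Spectral radius of finite and infinite planar graphs and of graphs of bounded genus," *J. Combin. Theory Ser. B*, vol. 100, 2010.

[21] L. Lu and L. Székely, "Using Lovász local lemma in the space of random injections," *Electron. J. Combin.*, vol. 14, 2007.

[22] D. G. Harris and A. Srinivasan, "A constructive Lovász local lemma for permutations," *Theory of Computing*, vol. 13, 2017.
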